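# Local Linear Smoothing and the Probability of the Empty Cells in Sparse Multinomial Data

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Baek (1998) and Aerts, Augustyns and Janssen (1997a) estimated the cell probabilities of a sparse multinomial by local linear fitting. We ask how well smoothing can estimate the total probability of the cells that remain empty, or that receive exactly $r$ observations for a fixed $r$. The ratio of the sample size $N$ to the number of cells is assumed to have a positive finite limit. For a twice continuously differentiable density on an interval, the local linear estimator with its usual bandwidth has mean squared error of order $N^{-4/5}$ for this quantity, unless a certain integral vanishes. It then loses to the Good–Turing estimator, which does not smooth. We construct corrected estimators whose limiting risk is strictly below that of Good–Turing at every density of known Hölder smoothness $\beta>0$, in a table with any fixed number $d$ of factors. For $\beta\notin\{d/4,d/6,d/8,\dots\}$ we show that they attain the exact asymptotic minimax risk. The rate is always $N^{-1}$, and the local minimax constant is an explicit step function of $\beta$ which rises to the Good–Turing constant as $\beta\to0$.

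**Keywords:** Sparse multinomial; Local linear regression; Missing mass; Good–Turing estimator; Minimax risk

## 1. INTRODUCTION

In a sparse table a positive fraction of the cells is empty, and a main reason for smoothing is to give those cells some probability. Let $n_1,\dots,n_m$ be multinomial counts with total $N$ and cell probabilities $p_1,\dots,p_m$. For a fixed integer $r\ge0$, put

$$M=\sum_{i=1}^m p_i\,1\{n_i=r\}.$$

When $r=0$ this is the missing mass, the chance that the next observation falls in a cell that is now empty. Does a smoother give the empty cells the right total, and how much can smoothness contribute to estimating that total?

Burman (1987) and Hall and Titterington (1987) smoothed ordered cells with kernels. Baek (1998) and Aerts, Augustyns and Janssen (1997a, b) used local linear and local polynomial fits, which need no boundary correction. These papers measure accuracy by the mean sum of squared errors ($MSSE$) of the individual cell estimates. Rinott and Shlomo (2007) used local fits in ordinal tables to estimate disclosure risks, which are sums over cells with count one. We know of no optimality theory for $M$ under smoothness.

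Without smoothness the standard estimator is that of Good (1953),

$$\hat M_{GT}=(r+1)\,\#\{i:n_i=r+1\}/N .$$

For $r=0$, Esty (1983) proved its asymptotic normality. Rajaraman, Thangaraj and Suresh (2017), Acharya, Bao, Kang and Sun (2018) and Skorski (2021) studied its largest mean squared error, which is asymptotically $0.608\ldots/N$. Zhang (2005) proved that it is efficient in the nonparametric Poisson mixture model, and that plug-in estimators are efficient in finite-dimensional mixtures.

The recent preprint *Minimax Missing-Mass Estimation Beyond Uniformity* (2026) shows that $0.608\ldots$ is the minimax constant, even for probabilities within any fixed relative tolerance of being equal. It also examines tolerances that shrink with $N$. This is the closest work we know, because roughness from cell to cell acts in our lower bound like a shrinking tolerance, and we claim no priority for the behaviour of the risk near equal probabilities. That work concerns unordered species. Here the probabilities follow an unknown function on an ordered table.

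We show that any known positive amount of Hölder smoothness allows a first-order improvement on $\hat M_{GT}$, and we find the best improvement. The Good–Turing variance is a series with one term for each Charlier polynomial. In a $d$-way table with smoothness $\beta$, and apart from the values $\beta=d/4,d/6,\dots$, the minimax variance consists of exactly the first $\max\{1,\lfloor d/(2\beta)\rfloor\}$ terms. For integral functionals of a density, the rate changes at $\beta=d/4$ (Bickel and Ritov (1988), Birgé and Massart (1995)). For $M$ the rate never changes, and $d/4$ is the first of infinitely many thresholds for the constant.

Several of our tools are borrowed. Undersmoothing a plug-in estimator is studied by Goldstein and Messer (1992). Our corrections are in the spirit of the higher order influence functions of Robins, Li, Tchetgen and van der Vaart (2008). The lower bound combines the van Trees inequality (Gill and Levit (1995)) with priors having prescribed moments (Lepski, Nemirovski and Spokoiny (1999)), placed on single cells as Wang, Brown, Cai and Levine (2008) place them on design points.

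The estimators and theorems are in Section 2, and Section 3 compares the constants numerically. All proofs are in the Appendix.

## 2. LOCAL LINEAR ESTIMATORS FOR THE MISSING MASS

Divide $[0,1]^d$ into $m=m_0^d$ equal cubes $I_i$ with centres $x_i$, and assume that

$$p_i=\int_{I_i}f(x)\,dx$$

for a probability density $f$. Throughout, $d$ and $r$ are fixed and

$$N\to\infty,\qquad N/m\to c,\qquad 0<c<\infty. \tag{2.1}$$

Write $\pi_n(u)=e^{-u}u^n/n!$ and $\pi=\pi_r$. The constants that will appear are

$$\sigma_k^2(f)=\sum_{j=1}^{k}\frac{j}{(j-1)!}\int f\,(cf)^{j-1}\{\pi^{(j-1)}(cf)\}^2dx-\Big\{\int f\,\pi(cf)\,dx\Big\}^2,\qquad k=1,2,\dots,\infty. \tag{2.2}$$

Thus $\sigma_1^2(f)$ is the variance of $\pi(cf(X))$ when $X$ has density $f$. The sequence is nondecreasing in $k$. At any point, infinitely many derivatives of $\pi$ are nonzero, so $\sigma_k^2(f)<\sigma_\infty^2(f)$ for every finite $k$ and every bounded density $f$. For $r=0$ every term of the series is positive.

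The kernel $K$ is a continuous symmetric probability density supported on $[-1,1]$, with $K(0)>0$. We put $\mu_2(K)=\int u^2K(u)\,du$.

We begin with $d=1$. Let $\hat p_i$ be the local linear estimator of Baek (1998): the value at $x_i$ of the line fitted to the points $(x_l,n_l/N)$ by least squares with weights $K((x_l-x_i)/\lambda)$. The total that it assigns to the cells with count $r$ is

$$\hat M_{LL}=\sum_i\hat p_i\,1\{n_i=r\}.$$

**Theorem 2.1** Let $d=1$ and let $f$ have two continuous derivatives on $[0,1]$. If $\lambda\to0$ and $m\lambda\to\infty$, then

$$E(\hat M_{LL}-M)^2=(1+o(1))B_N^2+\frac{\sigma_1^2(f)+o(1)}{N},$$

where

$$B_N=\frac{\lambda^2\mu_2(K)}{2}\int f^{(2)}\pi(cf)\,dx+\frac{K(0)}{m\lambda}\int\Big(\frac rc-f\Big)\pi(cf)\,dx+o\Big(\lambda^2+\frac1{m\lambda}\Big).$$

The bandwidth minimizing $MSSE$ has order $N^{-1/5}$. With it, the risk of $\hat M_{LL}$ has exact order $N^{-4/5}$ whenever $\int f^{(2)}\pi(cf)\,dx\ne0$. Suppose, for example, that $r=0$ and that $f$ is nonconstant with $f^{(1)}(0)=f^{(1)}(1)=0$, like the Beta(3,3) density in Baek's simulations. Then

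$$\int f^{(2)}e^{-cf}dx=c\int\{f^{(1)}\}^2e^{-cf}dx>0,$$

and the empty cells receive too much probability. On the other hand, if $N^{-1/2}\ll\lambda\ll N^{-1/4}$, then $N$ times the risk tends to $\sigma_1^2(f)$.

We now allow any $d$ and any smoothness $\beta>0$. Let $q$ be the largest integer strictly less than $\beta$, and let

$$[f]_\beta=\max_{|\alpha|=q}\ \sup_{x\ne y}\frac{|D^\alpha f(x)-D^\alpha f(y)|}{|x-y|^{\beta-q}}.$$

For $L>0$, let $\mathcal F=\mathcal F(\beta,L)$ be the class of densities on $[0,1]^d$ with $[f]_\beta\le L$. It is uniformly bounded and equicontinuous.

Fit a polynomial of degree $\max(q,1)$ to the counts around cell $i$, using the product kernel built from $K$ with bandwidth $\lambda$ and leaving cell $i$ out. For $\beta\le2$ this is a local linear fit. Write the fitted value at $x_i$ as $\sum_lw_{il}n_l$, where $w_{ii}=0$.

For a smooth function $A$ of a real variable $v$, define the statistic

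$$A[i]=\Big\{\prod_l\Big(1+w_{il}\frac{d}{dv}\Big)^{n_l}A\Big\}(0). \tag{2.3}$$

For $A(v)=v$ this is the fitted value, and for $A(v)=e^{-v}$ it is $\prod_l(1-w_{il})^{n_l}$. For the functions used below and for Poisson counts, $A[i]$ is exactly unbiased for $A$ evaluated at the expected fitted value.

Let

$$Q_j(n,v)=\sum_{s=0}^j\binom js\, n(n-1)\cdots(n-s+1)\,(-v)^{j-s}$$

be the Charlier polynomials. For an integer $k\ge1$ define

$$\phi(n,v)=v\,1\{n=r\}+\sum_{j=1}^k\frac{\pi^{(j-1)}(v)}{(j-1)!}\,Q_j(n,v),\qquad \hat M_k=\frac1N\sum_i\phi(n_i,\cdot)[i]. \tag{2.4}$$

The first term of $\phi$ gives a plug-in estimator, and the others correct it. For $r=0$ and $k=1$,

$$\hat M_1=\frac1N\sum_i\Big[1\{n_i=0\}\sum_lw_{il}n_l+\Big(n_i-\sum_l\frac{w_{il}n_l}{1-w_{il}}\Big)\prod_l(1-w_{il})^{n_l}\Big].$$

**Theorem 2.2** Let $\beta>0$, $L>0$ and $k\ge1$.

(a) If $m\lambda^d\to\infty$ and $N\lambda^{2\beta(k+1)}\to0$, then

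$$\sup_{f\in\mathcal F}\big|N\,E_f(\hat M_k-M)^2-\sigma_k^2(f)\big|\to0 .$$

Such bandwidths exist exactly when $\beta>d/(2k+2)$, and then $\lambda=(\log m)/m_0$ is one of them.

(b) Uniformly in $f\in\mathcal F$,

$$N\,E_f(\hat M_{GT}-M)^2\to\sigma_\infty^2(f)=\int f\,\pi(cf)(r+1+cf)\,dx-\Big\{\int f\,\pi(cf)\,dx\Big\}^2 .$$

For $r=0$, part (b) follows from the risk formula of Rajaraman et al. (2017). It is included for comparison. By part (a), for every $\beta>0$ some $\hat M_k$ has a smaller limiting risk than $\hat M_{GT}$ at every $f\in\mathcal F$. When $d=1$ and $\beta=2$, part (a) applies to $\hat M_1$ with $\lambda$ of order $N^{-1/5}$. The bandwidth chosen for the cell probabilities can therefore be kept.

The next theorem shows that nothing further can be gained. For $\mathcal G\subset\mathcal F$, let

$$R_N(\mathcal G)=\inf_{\hat M}\ \sup_{f\in\mathcal G}E_f(\hat M-M)^2,$$

where the infimum is over all functions of the counts.

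**Theorem 2.3** Let $\mathcal G$ be a nonempty subset of $\mathcal F(\beta,L)$ that is relatively open in the supremum norm. Suppose that $\beta\notin\{d/4,d/6,d/8,\dots\}$, and put $k=\max\{1,\lfloor d/(2\beta)\rfloor\}$. Then

$$\lim N\,R_N(\mathcal G)=\sup_{f\in\mathcal G}\sigma_k^2(f), \tag{2.5}$$

and $\hat M_k$, with a bandwidth as in Theorem 2.2, attains this limit.

If $\beta=d/(2k)$ for an integer $k\ge2$, then every limit point of $NR_N(\mathcal G)$ lies between $\sup_{\mathcal G}\sigma_{k-1}^2$ and $\sup_{\mathcal G}\sigma_k^2$.

The choice $\mathcal G=\mathcal F$ gives the global minimax risk. Shrinking $\mathcal G$ to a density $f_0$ gives the local minimax constant $\sigma_k^2(f_0)$. It does not involve $L$, and it depends on $\beta$ only through the integer $k$.

**Remark 2.1:** The steps have an informal explanation. The expected counts of neighbouring cells can differ irregularly by about $m^{-\beta/d}$. The $j$th moment of these irregularities has size $m^{-j\beta/d}$, and the whole table measures it with error $m^{-1/2}$. For $j\ge2$, this moment is negligible when $\beta>d/(2j)$. When $\beta<d/(2j)$ it must be estimated, and the $j$th term of (2.2) is the cost of doing so.

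**Remark 2.2:** The steps also occur under the customary assumption of two derivatives. For $\beta=2$, the constant is $\sigma_1^2$ in tables with $d\le7$ factors, and it is $\sigma_k^2$ when $4k<d<4k+4$. In each case local linear weights attain it.

**Remark 2.3:** We have not determined the limit at the threshold values $\beta=d/(2k)$, $k\ge2$. The choice of $k$ uses $\beta$, and we make no claim about adaptation to unknown smoothness.

## 3. NUMERICAL COMPARISON

For the missing mass ($r=0$), formula (2.2) becomes

$$\sigma_k^2(f)=\int fe^{-2cf}\sum_{j=0}^{k-1}\frac{(j+1)(cf)^j}{j!}\,dx-\Big(\int fe^{-cf}dx\Big)^2 .$$

Table 3.1 evaluates it for two densities on $[0,1]$, at the ratios $N/m=1,2,5$ used by Baek (1998). The entries are limits computed from the formula. They are not simulation results, and they do not show how large $m$ must be for the limits to apply.

**Table 3.1:** Local minimax constants for the missing mass, $d=1$.

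| $f(x)$ | $c$ | $\beta>\frac14$ | $\frac16<\beta<\frac14$ | $\frac18<\beta<\frac16$ | $\frac1{10}<\beta<\frac18$ | Good–Turing |
|---|---|---|---|---|---|---|
| $1$ | 1 | 0 | 0.2707 | 0.4737 | 0.5639 | 0.6004 |
| $1$ | 2 | 0 | 0.0733 | 0.1832 | 0.2808 | 0.3877 |
| $1$ | 5 | 0 | 0.0005 | 0.0022 | 0.0059 | 0.0404 |
| $2x$ | 1 | 0.0253 | 0.2158 | 0.3752 | 0.4679 | 0.5321 |
| $2x$ | 2 | 0.0183 | 0.0799 | 0.1472 | 0.2035 | 0.2911 |
| $2x$ | 5 | 0.0046 | 0.0146 | 0.0259 | 0.0359 | 0.0595 |

For $f(x)=2x$ and $\beta>1/4$, smoothing divides the limiting Good–Turing risk by a factor between about 13 and 21. At the uniform density the ratio of the two risks tends to zero.

## APPENDIX

Write $\theta_i=Np_i$. These numbers are bounded, and $\sup_{x\in I_i}|\theta_i-cf(x)|\to0$ uniformly in $i$ and in $f\in\mathcal F$. The letter $C$ denotes constants that do not depend on $N$, $i$ or $f\in\mathcal F$. The *window* of cell $i$ consists of the cells $l$ with $\|x_l-x_i\|_\infty\le\lambda$. The symbols $\tilde E$, $\widetilde{Var}$ and $\|\cdot\|_2$ refer to the model in which the $n_i$ are independent Poisson variables with means $\theta_i$.

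The Charlier polynomials have generating function $\sum_jQ_j(n,v)t^j/j!=(1+t)^ne^{-tv}$. If $n$ is Poisson with mean $u>0$, it follows that

$$EQ_j(n,v)=(u-v)^j,\qquad EQ_j(n,u)Q_{j'}(n,u)=j!\,u^j1\{j=j'\},\qquad \pi_n^{(j)}(u)=\pi_n(u)\frac{Q_j(n,u)}{u^j}. \tag{A.1}$$

The $Q_j(\cdot,u)$ form a complete orthogonal system, and $Q_j(n+1,u)-Q_j(n,u)=jQ_{j-1}(n,u)$. Let $\Delta_lF$ be the change in $F$ when $n_l$ is increased by one. Expanding $F$ in products of Charlier polynomials gives the Poisson Poincaré inequality

$$\widetilde{Var}\,F\le\sum_l\theta_l\,\tilde E(\Delta_lF)^2, \tag{A.2}$$

since the right side weights each squared component of $F$ by its total degree.

We also use the standard properties of local polynomial weights. Suppose $\lambda\to0$ and $m\lambda^d\to\infty$. Every window contains a full orthant about its centre. The rescaled design matrix therefore dominates a Riemann sum for a positive definite matrix, whether or not the central cell is omitted. Hence the weights vanish outside the window, reproduce polynomials up to the fitted degree, and satisfy

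$$|w_{il}|\le C/(m\lambda^d). \tag{A.3}$$

In particular, their absolute row and column sums are bounded. The cell average of a polynomial is a polynomial of the same degree in the cell centre. Taylor's theorem thus gives, for $f\in\mathcal F$,

$$|\nu_i-\theta_i|\le C\lambda^\beta,\qquad \nu_i=\sum_lw_{il}\theta_l. \tag{A.4}$$

**Lemma A.1** Let $\lambda\to0$, and let $Y_i$ depend only on the counts in the window of $i$. For large $N$,

$$E\Big(\sum_iY_i\Big)^2\le C\max_\Gamma\tilde E\Big(\sum_{i\in\Gamma}Y_i\Big)^2,$$

where the maximum is over all sets $\Gamma$ of cells.

**Proof** Since $f$ is bounded, the table can be cut into a fixed number of slabs so that, for each slab, the union of the windows of its cells has probability $P\le1/2$. Take any configuration of counts on this union, with total $s\le N$. The ratio of its multinomial probability to its Poisson probability is $\pi_{N-s}(N(1-P))/\pi_N(N)$, which is bounded by Stirling's formula. Apply this bound to the sum over each slab and use the triangle inequality. ∎

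**Lemma A.2** Let $\alpha_{ij}=\pi^{(j-1)}(\theta_i)/(j-1)!$ and $\psi_i=\sum_{j=1}^k\alpha_{ij}Q_j(n_i,\theta_i)$. Then $N^{-1}E(\sum_i\psi_i)^2\to\sigma_k^2(f)$ uniformly on $\mathcal F$.

**Proof** Let $i\ne l$ and $z=s\theta_i+t\theta_l$. Uniformly for complex $s,t$ in bounded sets,

$$E\{(1+s)^{n_i}e^{-s\theta_i}(1+t)^{n_l}e^{-t\theta_l}\}=\Big(1+\frac zN\Big)^Ne^{-z}=1-\frac{z^2}{2N}+O(N^{-2}).$$

Comparing coefficients by Cauchy's formula gives

$$E\psi_i\psi_l=-\alpha_{i1}\alpha_{l1}\theta_i\theta_l/N+O(N^{-2}).$$

Binomial and Poisson moments of a fixed order differ by $O(N^{-1})$. Hence (A.1) gives $E\psi_i^2=\sum_{j\le k}j!\,\alpha_{ij}^2\theta_i^j+O(N^{-1})$. Therefore

$$\frac1NE\Big(\sum_i\psi_i\Big)^2=\frac1N\sum_i\sum_{j=1}^kj!\,\alpha_{ij}^2\theta_i^j-\Big\{\sum_ip_i\pi(\theta_i)\Big\}^2+O(N^{-1}),$$

which converges uniformly to (2.2). ∎

**Proof of Theorem 2.1** Write $N\hat p_i=\sum_lS_{il}n_l$. The weights $S_{il}$ satisfy (A.3) with $d=1$. For $x_i\in[\lambda,1-\lambda]$ the window is symmetric, so $S_{il}$ equals $K((x_l-x_i)/\lambda)$ divided by a constant asymptotic to $m\lambda$. Put

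$$\kappa_i=\sum_lS_{il}\theta_l-\theta_i+S_{ii}(r-\theta_i).$$

By Taylor's theorem, $\kappa_i=O(\lambda^2+1/(m\lambda))$ for all $i$. Uniformly for $x_i\in[\lambda,1-\lambda]$,

$$\kappa_i=\frac{c\lambda^2\mu_2(K)}2f^{(2)}(x_i)+\frac{K(0)}{m\lambda}\{r-cf(x_i)\}+o\Big(\lambda^2+\frac1{m\lambda}\Big).$$

Let $\chi_i=1\{n_i=r\}-\pi(\theta_i)$ and $\varepsilon_l=n_l-\theta_l$. Then

$$N(\hat M_{LL}-M)=\sum_i\pi(\theta_i)\kappa_i+\sum_lv_l\varepsilon_l+\sum_iY_i, \tag{A.5}$$

where

$$v_l=\sum_{i\ne l}\pi(\theta_i)S_{il},\qquad Y_i=\chi_i\Big(\kappa_i+\sum_{l\ne i}S_{il}\varepsilon_l\Big).$$

The first sum in (A.5) is nonrandom. Call it $NB_N$. The expansion of $\kappa_i$ gives the stated formula for $B_N$.

The second sum has mean zero and variance $N\{\sum p_lv_l^2-(\sum p_lv_l)^2\}$. The $v_l$ are bounded, and $v_l=\pi(cf(x_l))+o(1)$ uniformly for $x_l\in[2\lambda,1-2\lambda]$. The variance is therefore $N\{\sigma_1^2(f)+o(1)\}$.

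For the third sum, use the Poisson model. There the $\chi_i$ are independent and centred, and products $\chi_i\varepsilon_l$ belonging to different unordered pairs $\{i,l\}$ are orthogonal. For every $\Gamma$,

$$\tilde E\Big(\sum_{i\in\Gamma}Y_i\Big)^2\le C\Big(\sum_i\kappa_i^2+\sum_{i\ne l}S_{il}^2\Big)\le Cm\Big(\lambda^4+\frac1{m\lambda}\Big)=o(N).$$

By Lemma A.1, $E(\sum_i Y_i)^2=o(N)$ as well. Square (A.5) and take expectations. By the Cauchy–Schwarz inequality, the terms involving $\sum_iY_i$ contribute $o(B_N^2+N^{-1})$ to the risk. ∎

**Proof of Theorem 2.2** (a) First we study the statistics (2.3). Let $\mathcal A$ be the linear span of the functions $v^s$ and $v^se^{-v}$, $s=0,1,\dots$. It is closed under differentiation. For $A(v)=e^{tv}$ we have $A[i]=\prod_l(1+tw_{il})^{n_l}$, and

$$\tilde E\prod_l(1+tw_{il})^{n_l}(1+t'w_{il})^{n_l}=\exp\{(t+t')\nu_i+tt'V_i\},\qquad V_i=\sum_lw_{il}^2\theta_l .$$

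Differentiating in $t$ and $t'$ at the points $0$ and $-1$ shows that, for $A\in\mathcal A$,

$$\tilde EA[i]=A(\nu_i),\qquad \widetilde{Var}\,A[i]=\sum_{s\ge1}\frac{\{A^{(s)}(\nu_i)\}^2V_i^s}{s!}.$$

For a fixed $A\in\mathcal A$ we have $|A^{(s)}|\le C^{s+1}$ on bounded sets, and $V_i\le C/(m\lambda^d)$ by (A.3). Together with (A.4) this gives

$$\|A[i]-A(\theta_i)\|_2\le C\epsilon,\qquad \epsilon=(m\lambda^d)^{-1/2}+\lambda^\beta\to0. \tag{A.6}$$

Directly from (2.3), we also have

$$\Delta_lA[i]=w_{il}\,A^{(1)}[i]. \tag{A.7}$$

Next, let $\Phi(u,v)$ be the mean of $\phi(n,v)$ when $n$ is Poisson with mean $u$. By (A.1),

$$\Phi(u,v)-u\pi(u)=-(u-v)\Big\{\pi(u)-\sum_{j=0}^{k-1}\frac{\pi^{(j)}(v)}{j!}(u-v)^j\Big\}=O(|u-v|^{k+1}) \tag{A.8}$$

on bounded sets. In particular, $\Phi(u,u)=u\pi(u)$ and $\partial_v\Phi(u,v)=0$ at $v=u$.

With $\psi_i$ as in Lemma A.2,

$$N(\hat M_k-M)=\sum_i\psi_i+\sum_i\rho_i,\qquad \rho_i=\phi(n_i,\cdot)[i]-\phi(n_i,\theta_i).$$

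By Lemmas A.1 and A.2, it suffices to show that $F=\sum_{i\in\Gamma}\rho_i$ satisfies $\tilde EF^2=o(m)$, uniformly in $\Gamma$ and $f$.

Write $\phi(n,v)$ as a finite sum $\sum_sA_s(v)e_s(n)$, where $A_s\in\mathcal A$ and each $e_s$ is a polynomial or the indicator of $\{n=r\}$. Since $w_{ii}=0$, the statistics $A_s[i]$ do not involve $n_i$. Hence, by (A.4) and (A.8),

$$\tilde E\rho_i=\Phi(\theta_i,\nu_i)-\Phi(\theta_i,\theta_i)=O(\lambda^{\beta(k+1)}).$$

It follows that $(\tilde EF)^2\le Cm^2\lambda^{2\beta(k+1)}=o(m)$.

We bound the variance by (A.2). The increment

$$\Delta_l\rho_l=\sum_s\{A_s[l]-A_s(\theta_l)\}\{e_s(n_l+1)-e_s(n_l)\}$$

has norm at most $C\epsilon$, by independence and (A.6). For $i\ne l$, (A.7) and (A.6) give

$$\Delta_l\rho_i=w_{il}\sum_sA_s^{(1)}[i]\,e_s(n_i)=w_{il}\{\partial_v\phi(n_i,\theta_i)+\rho_i^*\},\qquad \|\rho_i^*\|_2\le C\epsilon .$$

The variables $\partial_v\phi(n_i,\theta_i)$ are independent, have bounded variances, and have mean zero by (A.8). Therefore

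$$\|\Delta_lF\|_2\le C\epsilon+C\Big(\sum_iw_{il}^2\Big)^{1/2}+C\epsilon\sum_i|w_{il}|\le C\epsilon .$$

So $\widetilde{Var}\,F\le Cm\epsilon^2=o(m)$, which proves the convergence. Under (2.1), the bandwidth conditions read $m^{-1/d}\ll\lambda\ll m^{-1/\{2\beta(k+1)\}}$. This gives the last sentence of (a).

(b) We have $N(\hat M_{GT}-M)=\sum_i\xi_i$, where

$$\xi_i=(r+1)1\{n_i=r+1\}-\theta_i1\{n_i=r\}.$$

If $n_i$ is Poisson with mean $u$, then $\xi_i$ has mean $(u-\theta_i)\pi(u)$. Differentiating at $u=\theta_i$ and using (A.1) shows that the Charlier expansion of $\xi_i$ is $\sum_{j\ge1}\alpha_{ij}Q_j(n_i,\theta_i)$.

In the Poisson model, the $\xi_i-\psi_i$ are thus independent and centred, with variances $\sum_{j>k}j!\,\alpha_{ij}^2\theta_i^j$. Since $|\pi^{(j)}|\le2^j$ on $[0,\infty)$, these variances tend to zero uniformly as $k\to\infty$. Apply Lemma A.1 to $\xi_i-\psi_i$ and Lemma A.2 to $\psi_i$, and then let $k\to\infty$. This gives the limit $\sigma_\infty^2(f)$. The closed form follows from

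$$\sum_{j\ge1}j!\,\alpha_{ij}^2\theta_i^j=\tilde E\xi_i^2=\theta_i\pi(\theta_i)(r+1+\theta_i).$$

∎

**Proof of Theorem 2.3** The upper bounds follow from Theorem 2.2. For the lower bounds it is enough to prove that, whenever $k=1$ or $\beta<d/(2k)$,

$$\liminf NR_N(\mathcal G)\ge\sigma_k^2(f_0)\quad\text{for every }f_0\in\mathcal G. \tag{A.9}$$

At a threshold value $\beta=d/(2k)$, we apply (A.9) with $k-1$ in place of $k$.

The functional $\sigma_k^2$ is continuous in the supremum norm, and $\mathcal G$ is relatively open. Replacing $f_0$ by $(1-\delta)f_0+\delta$ for small $\delta>0$, we may assume that $\min f_0>0$ and $[f_0]_\beta<L$. In this proof $\theta_i=N\int_{I_i}f_0$. For large $N$, these numbers lie in a fixed compact subset of the interior of a compact interval $J\subset(0,\infty)$.

*Step 1: the prior.* Fix infinitely differentiable functions $b_1,\dots,b_k$ on $[0,1]^d$ with $\int b_1=0$. Let $b_{ij}$ be the average of $b_j$ over $I_i$. Fix a continuously differentiable, compactly supported density $\omega$ on the line with finite Fisher information $I(\omega)$.

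Let $a=m^{-\varrho}$, where $\varrho>\beta/d$ and, if $k\ge2$, also $\varrho<1/(2k)$. For $2\le j\le k$, choose a polynomial $\ell_j$ with

$$\frac12\int_{-1}^1z^s\ell_j(z)\,dz=j!\,1\{s=j\},\qquad s=0,\dots,k .$$

Draw $t$ from $\omega$ and put $\tau=t/\sqrt m$. Given $t$, draw $\zeta_1,\dots,\zeta_m$ independently on $[-1,1]$ with densities

$$\frac12\Big\{1+\tau\sum_{j=2}^kb_{ij}\,a^{-j}\ell_j(z)\Big\}.$$

The sum is empty if $k=1$, and $\tau a^{-k}\to0$ if $k\ge2$. For large $N$ these are therefore probability densities, and each has mean zero. Put

$$u_i=\theta_i+\tau b_{i1}+a\zeta_i,\qquad U=\sum_iu_i=N+a\sum_i\zeta_i .$$

Let $\varphi$ be infinitely differentiable, supported in $(-\frac12,\frac12)^d$, with integral one. Define

$$f(x)=\frac NU\Big[f_0(x)+\frac mN\Big\{\tau b_1(x)+a\sum_i\zeta_i\,\varphi(m_0(x-x_i))\Big\}\Big].$$

Its cell probabilities are $u_i/U$. The expression in braces tends to zero uniformly, and its Hölder seminorm is $O(m^{-1/2}+am^{\beta/d})=o(1)$. Also $U/N\to1$ uniformly. Hence, for large $N$, every realization of $f$ belongs to $\mathcal G$.

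*Step 2: passage to Poisson counts.* Let $\gamma=1+\sqrt a+N^{-1/4}$. For large $N$ we always have $\gamma U\ge N+N^{3/4}$. Given $u=(u_i)$, let $X_1,X_2,\dots$ be independent cell labels with probabilities $u_i/U$. Let $N'$ be an independent Poisson variable with mean $\gamma U$. Then $P(N'<N)=o(N^{-1})$.

We give the statistician the data $\mathcal D=(N',X_1,\dots,X_{N'})$. Let $n_i'$ be the counts among the first $N'$ labels, and $n_i^\circ$ the counts among the first $\min(N,N')$ labels. Any estimator $\hat M$ may be truncated to $[0,1]$ without increasing its risk. Set $\hat M^\circ=\hat M(n^\circ)$ if $N'\ge N$, and $\hat M^\circ=0$ otherwise. With $M^\circ=\sum_i(u_i/U)1\{n_i^\circ=r\}$, we have

$$\sup_{f\in\mathcal G}E_f(\hat M-M)^2\ge E(\hat M^\circ-M^\circ)^2-o(N^{-1}), \tag{A.10}$$

where the expectation on the right includes the prior.

Given $u$, the probability of $\mathcal D$ is $\prod_i\pi_{n_i'}(\gamma u_i)$ times a factor depending only on $\mathcal D$. Write $E_t$ for expectation given $t$, and put

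$$g_i(n)=E_t\,\pi_n(\gamma u_i),\qquad \bar u_i(n)=E_t\{u_i\pi_n(\gamma u_i)\}/g_i(n).$$

Given $t$, the $n_i'$ are independent with laws $g_i$. Given $t$ and $\mathcal D$, the $u_i$ are independent with means $\bar u_i(n_i')$, and each ranges over an interval of length $2a$. Define

$$\Psi(t,\mathcal D)=\frac1N\sum_i\bar u_i(n_i')\,1\{n_i^\circ=r\}.$$

Then

$$M^\circ-\Psi=M^\circ\Big(1-\frac UN\Big)+\frac1N\sum_i\{u_i-\bar u_i(n_i')\}1\{n_i^\circ=r\}.$$

Both terms have second moment $O(ma^2/N^2)$. Therefore

$$E(M^\circ-\Psi)^2=o(N^{-1}). \tag{A.11}$$

*Step 3: the information inequality.* Let a dot denote $\partial/\partial\tau$. The logarithmic derivative in $t$ of the joint density of $(t,\mathcal D)$ is

$$Z=\frac{\omega'(t)}{\omega(t)}+\frac1{\sqrt m}\sum_i\frac{\dot g_i(n_i')}{g_i(n_i')}.$$

For each $\mathcal D$, integrate by parts in $t$, and then sum over $\mathcal D$. This gives $E\{(\hat M^\circ-\Psi)Z\}=E\,\partial_t\Psi$. The bounds in Step 4 justify the summation. By the Cauchy–Schwarz inequality,

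$$E(\hat M^\circ-\Psi)^2\ge\frac{(E\,\partial_t\Psi)^2}{EZ^2},\qquad EZ^2=I(\omega)+\frac1m\sum_iE\sum_n\frac{\dot g_i(n)^2}{g_i(n)}. \tag{A.12}$$

*Step 4: evaluation of the bound.* For a smooth function $G$ on $J$, let $\|G\|_*=\max_{0\le j\le k+1}\sup_J|G^{(j)}|$. Direct differentiation gives

$$\frac{\partial}{\partial\tau}E_tG(u_i)=b_{i1}E_tG^{(1)}(u_i)+\sum_{j=2}^k\frac{b_{ij}}{2a^j}\int_{-1}^1G(\theta_i+\tau b_{i1}+az)\,\ell_j(z)\,dz .$$

Expand $G$ to order $k$ in $az$ and use the moments of $\ell_j$. Uniformly in $i$ and $t$, we obtain

$$\frac{\partial}{\partial\tau}E_tG(u_i)=\sum_{j=1}^kb_{ij}G^{(j)}(\theta_i)+O\{(a+m^{-1/2})\|G\|_*\}. \tag{A.13}$$

Apply this first to $G(u)=\pi_n(\gamma u)$. Then apply it to $G(u)=(u-y)\pi_n(\gamma u)$, with $y$ held fixed at the value $\bar u_i(n)=\theta_i+o(1)$. For each fixed $n$, uniformly in $i$ and $t$, we have $g_i(n)=\pi_n(\theta_i)+o(1)$ and

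$$\dot g_i(n)=\sum_{j=1}^kb_{ij}\pi_n^{(j)}(\theta_i)+o(1),\qquad g_i(n)\,\dot{\bar u}_i(n)=\sum_{j=1}^kj\,b_{ij}\pi_n^{(j-1)}(\theta_i)+o(1). \tag{A.14}$$

Moreover, for all $n$, (A.13) and the form of $\pi_n$ give

$$|\dot g_i(n)|+|g_i(n)\dot{\bar u}_i(n)|\le C^{n+1}/n!,\qquad g_i(n)\ge C^{-n-1}/n!. \tag{A.15}$$

By (A.15), the series in (A.12) is dominated by the summable sequence $C^{3n+3}/n!$. From (A.14) and (A.1) we conclude that

$$EZ^2\to I(\omega)+\sum_{j=1}^kj!\int\frac{b_j^2}{(cf_0)^j}\,dx .$$

The bounds (A.15) also give $E\{\dot{\bar u}_i(n_i')^2\}\le C$. Further, uniformly in $i$,

$$P(n_i^\circ\ne n_i')\le E\{(N'-N)_+\,u_i/U\}=o(1).$$

By the Cauchy–Schwarz inequality, replacing $1\{n_i^\circ=r\}$ by $1\{n_i'=r\}$ changes $E[\dot{\bar u}_i(n_i')1\{n_i^\circ=r\}]$ by $o(1)$. The second formula of (A.14), at $n=r$, now gives

$$E\,\partial_t\Psi=\frac{\sqrt m}{N}\Big\{\sum_{j=1}^kj\int b_j\,\pi^{(j-1)}(cf_0)\,dx+o(1)\Big\}.$$

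None of the error terms depends on $\hat M$. Combining (A.10)–(A.12), we get

$$\liminf NR_N(\mathcal G)\ge\frac1c\cdot\frac{\big\{\sum_{j=1}^kj\int b_j\,\pi^{(j-1)}(cf_0)\,dx\big\}^2}{I(\omega)+\sum_{j=1}^kj!\int b_j^2\,(cf_0)^{-j}\,dx}. \tag{A.16}$$

Dilating $\omega$ makes $I(\omega)$ arbitrarily small. Finally, let $b_1,\dots,b_k$ tend uniformly to

$$b_1^*=cf_0\Big\{\pi(cf_0)-\int f_0\,\pi(cf_0)\,dx\Big\},\qquad b_j^*=\frac{(cf_0)^j\,\pi^{(j-1)}(cf_0)}{(j-1)!}\quad(2\le j\le k).$$

This is permitted because the $b_j^*$ are continuous and $\int b_1^*=0$. For these functions, each of the two sums in (A.16) equals $c\,\sigma_k^2(f_0)$. If $\sigma_k^2(f_0)>0$, the right side of (A.16) therefore approaches $\sigma_k^2(f_0)$. If $\sigma_k^2(f_0)=0$, (A.9) is trivial. ∎
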